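\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{conjecture}{Vojta's conjecture}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}

\newcommand{\Q}{\mathbb Q}
\newcommand{\Qbar}{\overline{\mathbb Q}}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[The condition number of Graeffe iteration]
{Bounds for the condition number of Graeffe iteration on polynomials with integer coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The number of Graeffe steps needed to separate the moduli of the roots of a polynomial is governed by the smallest relative gap between distinct moduli. For integer polynomials of fixed degree $d$ and height $H\to\infty$, the known lower bounds for that gap are negative powers of $H$ with an exponent cubic in $d$. Experiments had suggested that the true exponent is about $d+1$.

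We show by an explicit family that it is at least $\frac32d-10$ for $d\ge8$. For monic polynomials of even degree $d\ge6$, the exponent $\frac43d-4$ already occurs between the two largest moduli. In the other direction, we prove a bound with an exponent quadratic in $d$. It holds unconditionally on each fixed algebraic curve in the space of polynomials, and for all integer polynomials if Vojta's conjecture with truncated counting function is assumed.
\end{abstract}
\maketitle

\section{Introduction}

In \cite{MAL}, Malajovich bounded the condition numbers of seven problems of numerical analysis in terms of the dimension and the bit-size of an integer input. The purpose was to turn estimates that involve a condition number into estimates of classical complexity. This paper is about the last of those problems, Graeffe iteration.

One Graeffe step squares all the roots of a polynomial $f$. Let $1+\nu(f)$ be the smallest ratio larger than $1$ between the moduli of two non-zero roots. When $\nu(f)\le1$, it takes $\log_2\nu(f)^{-1}+O(1)$ steps until all distinct moduli differ by a factor of at least $2$. So $\nu(f)^{-1}$ serves as a condition number. If $f$ has degree $d$ and integer coefficients bounded by $H$, which power of $H$ can that number reach?

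Theorem~7 of \cite{MAL} proposes the bound $\nu(f)>(8H)^{-2d}$.\footnote{We refer to the 1999 preprint. It prints $\max$ for $\min$ in the definition of $\nu$, and $\nu^{-1}$ for $\nu$ in the theorem. We follow the meaning required by its count of iterations.}
The last step of its proof takes the field generated by two moduli to have degree at most $d$. This fails in general: two real roots may already generate a field of degree $d(d-1)$, and a comparison of two non-real roots involves four roots.

The question has been studied independently under the name of \emph{absolute root separation}, with differences of moduli in place of ratios. This changes exponents by at most $1$. Gourdon and Salvy \cite{GS} obtained an exponent cubic in $d$. The best exponents we know of are those of Bugeaud, Dujella, Fang, Pejkovi\'c and Salvy \cite{BDFPS}:
\[
d-1,\qquad 2(d-1)(d-2),\qquad \tfrac12(d-1)(d-2)(d-3),
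\]
according as two, one or none of the two roots are real. The first one is sharp \cite{BDPS}. It is also the exponent in Mahler's bound \cite{MAHLER} for the distance between two roots.

For large $d$, no example beyond $d-1$ seems to have been known. For $3\le d\le6$, examples with exponent $d+1$ are given in \cite{BDFPS}. The conclusion of that paper raises the following points.
\begin{enumerate}
\item It puts forward, tentatively, the conjecture that $d+1$ is the true exponent in every degree.
\item It asks about the gap between the two \emph{largest} moduli, which is the one that matters for linear recurrences.
\item It observes that a cubic exponent looks too large, yet seems inevitable for a purely algebraic approach.
\end{enumerate}

Theorem~\ref{th1} below disproves the conjecture in every degree $d\ge20$, with an excess proportional to $d$. Thus two moduli can be far closer than Mahler's bound allows two roots to be. Theorem~\ref{th2} shows that this also happens for the two largest moduli of a monic polynomial. Theorems~\ref{th3} and~\ref{th4} replace the cubic exponent by a quadratic one. The first does so unconditionally, for any fixed algebraic one-parameter family. The second does so for all integer polynomials, under Vojta's conjecture.

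\medskip
All results are for fixed $d$ and large $H$. They do not decide whether the true exponent is linear in $d$. In particular, the exponent $2d$ of \cite{MAL} is neither proved nor refuted here.

\section{Statement of main results}

\begin{notation}
For $f=\sum_{j=0}^df_jx^j$ of degree $d$, put $H(f)=\max|f_j|$ and
\[
\nu(f)=\min\left\{\frac{|\zeta|}{|\zeta'|}-1\ :\ f(\zeta)=f(\zeta')=0,\ |\zeta|>|\zeta'|>0\right\},
\]
with $\min\emptyset=\infty$. The worst-case exponent is
\[
e(d)=\limsup_{H(f)\to\infty}\frac{\log\nu(f)^{-1}}{\log H(f)},
\]
where $f$ ranges over the integer polynomials of degree $d$. Multiplying by $x-1$ shows that $e(d+1)\ge e(d)$.
\end{notation}

\subsection{Two non-real roots}

Let $d\ge8$ be a multiple of $4$, and let $M\ge2$ be an integer. Expand
\[
p(y)=(y+1)^{d-2}\bigl(M^2(y-1)^2-2M(y^2-1)+2(y+1)^2\bigr)=\sum_{j=0}^dp_jy^j
\]
and change the signs of the coefficients with the pattern $+,+,-,-$:
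\[
F_M(x)=\sum_{j=0}^d(-1)^{\lfloor j/2\rfloor}p_jx^j .
\]

\begin{theorem}\label{th1}
Let $d\ge8$ be a multiple of $4$. Then $M^2\le H(F_M)\le2^dM^2$. As $M\to\infty$, the polynomial $F_M$ has roots $\zeta,\zeta'$ whose moduli tend to $1$ and satisfy
\[
|\zeta|-|\zeta'|\sim(d-2)(3d-10)\,8^{(d-4)/2}\,M^{-(3d-11)} .
\]
Moreover, $F_M$ is irreducible over $\Q$ for infinitely many $M$.
\end{theorem}

Hence $e(d)\ge(3d-11)/2$ for those degrees, and by monotonicity
\[
e(d)\ge\tfrac32d-10\qquad\text{for all }d\ge8 .
\]
Since the moduli tend to $1$, the same exponents are reached for absolute separation. The exponent $(12\lfloor d/4\rfloor-11)/2$ exceeds $d+1$ for $d=16$, $d=17$ and all $d\ge20$.

\subsection{The dominant roots of a monic polynomial}

In the next family the two largest moduli are close, and one of them belongs to a real root.

\begin{theorem}\label{th2}
Let $d\ge6$ be even, let $r=d-3$, and for a positive integer $M$ let
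\[
f(x)=(x-M)\bigl(x^{r+2}+M^2x^r+(r+1)x^2+(r-1)M^2\bigr).
\]
As $M\to\infty$, the roots of $f$ are $M$, a non-real pair $\zeta,\bar\zeta$, and $d-3$ roots that stay bounded. One has $H(f)=(r-1)M^3$ for large $M$, and
\[
\frac{|\zeta|}{M}-1\sim\frac{r^3-r}{3}\,M^{-4r}.
\]
Thus the relative gap between the two largest moduli has order $H(f)^{-(\frac43d-4)}$.
\end{theorem}

\subsection{One-parameter families}

We identify a polynomial of degree $d$ with the point $(f_0:\cdots:f_d)$ of $\PP^d$. The two families above lie on algebraic curves in $\PP^d$, and so do the families of \cite{BDFPS}. No such family can do more than a quadratic exponent allows.

\begin{theorem}\label{th3}
Let $d\ge2$, let $\mathcal C\subset\PP^d$ be an algebraic curve, and let $\varepsilon>0$. There is $c=c(\mathcal C,\varepsilon)>0$ such that
\[
\nu(f)\ge c\,H(f)^{-2(d^2-1)-\varepsilon}
\]
for every integer polynomial $f$ of degree $d$ on $\mathcal C$.
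\end{theorem}

The exponent does not depend on the curve. It is smaller than the cubic exponent of \cite{BDFPS} for $d\ge9$.

\subsection{Arbitrary integer polynomials}

The last result is conditional. The form of Vojta's conjecture that it needs is stated in Section~\ref{background}.

\begin{theorem}\label{th4}
Assume Vojta's conjecture with truncated counting function. For every $d\ge2$ and $\varepsilon>0$ there is $c=c(d,\varepsilon)>0$ such that
\[
\nu(f)\ge c\,H(f)^{-(d-1)(3d+1)-\varepsilon}
\]
for every integer polynomial $f$ of degree $d$.
\end{theorem}

Under that conjecture, therefore, $3d^2\log_2H(f)+O_d(1)$ Graeffe steps separate all distinct moduli. The constants in Theorems~\ref{th3} and~\ref{th4} are not effective.

\section{Background material}\label{background}

Theorems~\ref{th1} and~\ref{th2} need only Hilbert's irreducibility theorem and the inversion of power series. We use Lagrange's formula in the following form.

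\begin{proposition}\label{lagrange}
Let $\varphi$ and $\psi$ be holomorphic near $1$, and let $z(w)$ be the solution of $z-1=w\varphi(z)$ with $z(0)=1$. For $n\ge1$, the coefficient of $w^n$ in $\psi(z(w))$ is $\frac1{n!}(\psi'\varphi^n)^{(n-1)}(1)$.
\end{proposition}

For Theorems~\ref{th3} and~\ref{th4} we use absolute logarithmic heights; see \cite{BG}, Chapters~2 and~14. Let $X$ be a smooth projective variety over a number field $k$, with canonical divisor $K_X$. Let $S$ be a finite set of places containing the archimedean ones. Up to bounded functions, the height $h_D$ is additive in the divisor $D$, depends only on its linear equivalence class, and commutes with pull-back. If $D$ is effective, then on the points of $X(k)$ outside its support
\[
h_D(P)=m_S(D,P)+N_S(D,P)+O(1),
\]
and both terms are bounded below. The \emph{proximity function} $m_S$ is the sum of the local heights at the places of $S$. The \emph{counting function} $N_S$ counts the primes $\mathfrak p\notin S$ at which $P$ meets $D$ in a fixed integral model, with multiplicity and with weight $\log\mathrm N(\mathfrak p)/[k:\Q]$. The \emph{truncated} function $N_S^{(1)}$ counts them without multiplicity. For $k=\Q$ and $S=\{\infty\}$ we write $m$ for $m_S$.

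The following is the conjecture of \cite{VOJTA}, restricted to rational points.

\begin{conjecture}
For all $k$, $S$, $X$ as above, every reduced normal crossings divisor $D$, every big divisor $A$ and every $\varepsilon>0$,
\[
h_{K_X+D}(P)\le N_S^{(1)}(D,P)+\varepsilon h_A(P)+O(1)
\]
for all $P\in X(k)$ outside a proper Zariski closed subset.
\end{conjecture}

Since $N_S^{(1)}\le N_S$, it implies
\begin{equation}\label{weakvojta}
m_S(D,P)+h_{K_X}(P)\le\varepsilon h_A(P)+O(1).
\end{equation}
For curves this consequence is known, by the theorems of Roth, Siegel and Faltings (see \cite{BG}, Chapter~14):

\begin{proposition}\label{curves}
A smooth projective geometrically irreducible curve with infinitely many $k$-rational points has genus at most $1$, and \eqref{weakvojta} holds on it.
\end{proposition}

The remaining facts are used only for Theorem~\ref{th4}. Let $X$ be a complex projective manifold. A \emph{movable class} $\gamma$ is a real linear form $D\mapsto\gamma\cdot D$ on divisors modulo numerical equivalence that is non-negative on effective divisors. The slope of a non-zero torsion-free sheaf $\F$ is $\gamma\cdot c_1(\F)/\operatorname{rank}\F$.

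\begin{proposition}[Greb, Kebekus and Peternell \cite{GKP}]\label{slopes}
With respect to a movable class, every non-zero torsion-free sheaf has a unique Harder--Narasimhan filtration. Its largest and smallest slopes $\mu_{\max}$ and $\mu_{\min}$ satisfy $\mu_{\min}(\F)=-\mu_{\max}(\F^\vee)$, and both are additive under tensor products modulo torsion.
\end{proposition}

\begin{proposition}[Campana and P\u aun \cite{CP}, Theorem~1.1]\label{foliation}
Let $\F\subset T_X$ be a non-zero saturated subsheaf, closed under the Lie bracket, with $\mu_{\min}(\F)>0$ for some movable class. Then $\F$ is algebraic: on a dense open set, it is the relative tangent sheaf of a dominant rational map.
\end{proposition}

\begin{proposition}[Abramovich, Denef and Karu \cite{ADK}, Theorem~1.1]\label{toroidal}
After birational modifications of source and target, a dominant rational map of projective varieties over $\Qbar$ becomes a toroidal morphism $\pi:(X,\Sigma)\to(B,\Delta)$ of smooth projective varieties with simple normal crossings boundaries.
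\end{proposition}

We only use two properties of such a morphism: $\pi^{-1}(\Delta)\subset\Sigma$, and $\pi^*\Omega_B(\log\Delta)$ is a subbundle of $\Omega_X(\log\Sigma)$. The second holds because $\pi$ is locally given by monomials and the characteristic is zero.

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{th1}}

As in Mignotte's examples \cite{MIGNOTTE}, a high power moves the root of a low degree factor by a very small amount. As in \cite{BDFPS}, we then cancel terms in the expansion of the moduli. The sign pattern makes two roots of $F_M$ have the moduli of $y(w)$ and $y(-w)$, for one analytic function $y$ and a very small $w$. So the terms of even order cancel. The quadratic factor is chosen so that the term of order one changes only the argument. What remains has order three.

The constant coefficient of $p$ is $M^2+2M+2$. The absolute values of the coefficients of its quadratic factor add up to $4M^2$. This gives the bounds for $H(F_M)$.

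\begin{lemma}\label{signs}
If $p(-y)=ip(y)$ or $p(-y)=-ip(y)$, then $F_M$ has a root of modulus $|y|$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{signs}]
Since $\re\bigl((1-i)i^j\bigr)=(-1)^{\lfloor j/2\rfloor}$, we have
\begin{equation}\label{twist}
F_M(x)=\frac{1+i}{2}\bigl(p(-ix)-ip(ix)\bigr).
\end{equation}
In the first case $y/i$ is a root. In the second case $\bar y/i$ is a root, because $p$ is real.
\end{proof}

\begin{proof}[End of the Proof of Theorem~\ref{th1}]
Put
\[
r=d-2,\qquad s=1/M,\qquad\tau=(1+i)s,\qquad\eta=\tau^{r-2}.
\]
Then $\bar\tau=-i\tau$. Since $r-2$ is a positive multiple of $4$, the number $\eta$ is real, and $|\eta|=2^{(d-4)/2}s^{d-4}$ tends to $0$. In the variable $t=(y-1)/(y+1)$,
\begin{align*}
p(y)&=M^2(y+1)^d\,(t-\tau)(t-\bar\tau),\\
p(-y)&=M^2(y+1)^d\,t^r(1-\tau t)(1-\bar\tau t).
\end{align*}
Substitute $t=\tau z$. For $z$ near $1$, the two equations of Lemma~\ref{signs} become
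\[
z-1=w\,\varphi(z,\tau),\qquad
\varphi(z,\tau)=\frac{z^r(1-\tau^2z)(1+i\tau^2z)}{z+i},
\]
with $w=\mp i\eta$.

Regard $w$ and $\tau$ for a moment as independent complex variables. By the implicit function theorem there is a solution $z(w,\tau)$, holomorphic near $(0,0)$, with $z(0,\tau)=1$. The corresponding value $y(w)=(1+\tau z)/(1-\tau z)$ satisfies
\[
\log y(w)=\tau\,G(w,\tau),\qquad G(w,\tau)=\sum_{n\ge0}G_n(\tau)w^n,
\]
where $G$ is holomorphic in a neighbourhood of $(0,0)$ that depends only on $d$. By Proposition~\ref{lagrange},
\[
G_n(\tau)=\frac1{n!}\,\frac{\partial^{n-1}}{\partial z^{n-1}}
\left.\frac{2\varphi(z,\tau)^n}{1-\tau^2z^2}\right|_{z=1}\qquad(n\ge1).
\]

Return to $\tau=(1+i)s$. For $n=1$ the factor $1-\tau^2$ cancels, and
\[
\tau G_1(\tau)=\frac{2\tau(1+i\tau^2)}{1+i}=2s(1-2s^2)
\]
is exactly real.

For $n=3$, let $g(z)=r/z-1/(z+i)$ be the logarithmic derivative of $\varphi(z,0)$. Then $g(1)=r-\frac12+\frac i2$ and $g'(1)=-r-\frac i2$. Therefore
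\[
G_3(0)=\frac{3g(1)^2+g'(1)}{(1+i)^3},\qquad
\re\bigl(3g(1)^2+g'(1)\bigr)=r(3r-4).
\]
As $\tau/(1+i)^3=s/(2i)$, we get
\[
\im\bigl(\tau G_3(\tau)\bigr)=-\tfrac12r(3r-4)\,s+O(s^2).
\]

Only odd powers of $w$ remain in $\log y(w)-\log y(-w)$. Taking $w=i\eta$ and real parts,
\begin{align*}
\log\frac{|y(i\eta)|}{|y(-i\eta)|}
&=-2\eta\im(\tau G_1)+2\eta^3\im(\tau G_3)+O(s|\eta|^5)\\
&=-r(3r-4)\,s\,\eta^3\,(1+o(1)).
\end{align*}
Both moduli tend to $1$, and by Lemma~\ref{signs} both are moduli of roots of $F_M$. Since $s|\eta|^3=8^{(d-4)/2}M^{-(3d-11)}$, this is the stated asymptotic formula.

It remains to prove irreducibility. Let $M$ be an indeterminate. By \eqref{twist}, a M\"obius substitution turns $F_M$ into a constant multiple of the following polynomial of degree $d$ in $t$:
\[
M^2(t^2+it^r)-2Mt(1+it^r)+2(1+it^{r+2}).
\]
At a common zero of its three coefficients we would have $t^r=i$ and $t^2=1$, which is impossible. Its discriminant with respect to $M$ is
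\[
-4t^2\bigl(1+2it^{r-2}-2it^r+2it^{r+2}-t^{2r}\bigr).
\]
Suppose the last factor is the square of a polynomial. As $r\ge6$, expansion at $t=0$ shows that this polynomial is $\pm(1+it^{r-2}-it^r)$. But its square contains the term $2t^{2r-2}$, a contradiction. So $F_M$ is irreducible over $\C(M)$, and Hilbert's irreducibility theorem applies.
\end{proof}

\subsection{Proof of Theorem~\ref{th2}}

\begin{proof}
The value of $H(f)$ follows by expanding. The second factor of $f$, divided by $M^2$, tends to $x^r+r-1$. Hence $r$ of its $r+2$ roots stay bounded.

To find the other two, put $x=iMe^\lambda$ with $\lambda$ small. The second factor vanishes exactly when
\begin{equation}\label{monic}
\frac{e^{r\lambda}\sinh\lambda}{\cosh\lambda+r\sinh\lambda}=v,
\qquad v=-(iM)^{-r}.
\end{equation}
Since $r$ is odd, $v$ is purely imaginary. With $\kappa=(r^3-r)/3$,
\[
\log(\cosh\lambda+r\sinh\lambda)=r\lambda+\tfrac12(1-r^2)\lambda^2+\kappa\lambda^3+O(\lambda^4).
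\]
So the left side of \eqref{monic} is $\lambda+a\lambda^3-\kappa\lambda^4+O(\lambda^5)$ with $a$ real. Inverting the series gives the solution
\[
\lambda=v-av^3+\kappa v^4+O(|v|^5).
\]
Its real part is $\kappa M^{-4r}+O(M^{-5r})$. The root $\zeta=iMe^\lambda$ is non-real, and $|\zeta|/M=e^{\re\lambda}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th3}}\label{generic}

The lemmas of this subsection are proved in any dimension, so that they also serve for Theorem~\ref{th4}.

Suppose that one of these theorems fails, and write $\theta+\varepsilon$ for its exponent. Then there are integer polynomials $f^{(n)}$ of degree $d$ with
\[
\nu(f^{(n)})\,H(f^{(n)})^{\theta+\varepsilon}\to0 .
\]
We may take them primitive. Since $\nu(f^{(n)})\to0$, we may assume that they define distinct points $P_n\in\PP^d(\Q)$. Then $h_n=\log H(f^{(n)})$ tends to infinity, and for large $n$
\begin{equation}\label{bad}
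\log\nu(f^{(n)})^{-1}\ge(\theta+\varepsilon)h_n .
\end{equation}

Let $Y_0\subset\PP^d$ be minimal among the closed subsets over $\Q$ that contain infinitely many $P_n$, and discard the terms outside $Y_0$. Now the sequence is \emph{generic}: every proper closed subset of $Y_0$ contains only finitely many terms. The variety $Y_0$ is irreducible with dense rational points, so it is geometrically irreducible. Let $b\ge1$ be its dimension. Apart from finitely many terms, the sequence lifts to a generic sequence on every birational model of $Y_0$.

Let $\alpha_1,\dots,\alpha_{d'}$ be the distinct non-zero roots of the polynomial given by the generic point of $Y_0$. They are algebraic over $\Q(Y_0)$, and $d'\le d$. Let $U$ be the set of those quotients
\[
u=\frac{\alpha_i\alpha_j}{\alpha_k\alpha_l}\qquad(1\le i,j,k,l\le d')
\]
that are not algebraic over $\Q$.

Prime divisors on a smooth model of $Y_0$ are always taken over $\Qbar$. For each of them, $D$, we fix an extension of $\ord_D$ to the field $K'=\Qbar(Y_0)(\alpha_1,\dots,\alpha_{d'})$, and put
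\[
m_D=\max\bigl(\{0\}\cup\{\ord_D(u-1):u\in U\}\bigr).
\]

\begin{lemma}\label{divisor}
The set $U$ is not empty. There are a smooth projective variety $Y$ and a birational morphism $Y\to Y_0$, both over $\Q$, with the following properties. The $\Q$-divisor $E=\sum m_DD$ is defined over $\Q$, its support $E_{\mathrm{red}}$ has normal crossings, and for large $n$
\[
\log\nu(f^{(n)})^{-1}\le m(E,P_n)+O(1).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{divisor}]
For large $n$, the $\alpha_i$ can be specialized to the non-zero complex roots of $f^{(n)}$. If $\zeta,\zeta'$ realize $\nu=\nu(f^{(n)})$, then
\[
(1+\nu)^2=\frac{\zeta\bar\zeta}{\zeta'\bar\zeta'}
\]
is a specialization of one of the quotients $u$. The quotients that are algebraic over $\Q$ have only finitely many specializations, while $0<\nu\to0$. So $u\in U$ for large $n$.

The set $U$ is stable under conjugation over $\Q(Y_0)$. Hence
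\[
\prod_{u\in U}\Bigl(Z-\frac1{u-1}\Bigr)=Z^N+c_1Z^{N-1}+\dots+c_N,
\qquad c_j\in\Q(Y_0).
\]
The roots of such a polynomial have modulus at most $2\max|c_j|^{1/j}$. Also $(1+\nu)^2-1\le3\nu$ when $\nu\le1$. Therefore
\[
\log\nu(f^{(n)})^{-1}\le\log\max_j\bigl(1,|c_j(P_n)|^{1/j}\bigr)+O(1).
\]

Put $g_0=1$ and $g_j=c_j^{N!/j}$. By resolution of singularities, choose $Y$ so that $(g_0:\cdots:g_N)$ is a morphism and the common polar divisor of the $g_j$ has normal crossings support. Then $\log\max|g_j|$ is an archimedean local height for that divisor. By the Newton polygon, its multiplicity along $D$ is $N!\,m_D$.
\end{proof}

Let $L$ be the pull-back to $Y$ of the hyperplane class of $\PP^d$. It is big, and $h_L(P_n)=h_n+O(1)$. From now on, $\lim$ means the limit along a fixed non-principal ultrafilter. For a divisor $D$ on $Y$ over $\Qbar$, define
\[
\gamma\cdot D=\lim\frac{h_D(P_n)}{h_n}.
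\]
This imitates the class attached to an entire curve by McQuillan \cite{MCQ}.

\begin{lemma}\label{class}
The form $\gamma$ is a movable class, with $\gamma\cdot L=1$ and $-\gamma\cdot K_Y\le b+1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{class}]
By genericity, the height of an effective divisor is bounded below on the sequence. For any $D$, both $aL+D$ and $aL-D$ are linearly equivalent to effective divisors for some $a$. So the limit is finite. It is additive, non-negative on effective divisors, and equal to $1$ on $L$.

If $D$ is numerically trivial, then $L+jD$ is big for every integer $j$. Hence $1+j\,\gamma\cdot D\ge0$ for all $j$, and $\gamma\cdot D=0$.

Finally, a general linear projection gives a generically finite morphism $Y\to\PP^b$. Its ramification divisor is effective and has class $K_Y+(b+1)L$.
\end{proof}

We shall need two hypotheses.
\begin{itemize}
\item[(A)] For every $j\ge1$, each invertible subsheaf $\mathcal L$ of $\Omega_Y^{\otimes j}$ satisfies $\gamma\cdot\mathcal L\le0$.
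\item[(B)] $\lim m(E_{\mathrm{red}},P_n)/h_n\le-\gamma\cdot K_Y$.
\end{itemize}

The next lemma is where a factor $d$ is gained. A quotient $u$ may have on the order of $d^4$ conjugates, and the norm argument pays for all of them. Their logarithmic differentials, however, span a space of dimension less than $d$. Bounding multiplicities by a Wronskian is a classical method on curves; see \cite{BB,BM}, and \cite{KS} for its use on sums of square roots. We write $x_+=\max(x,0)$.

\begin{lemma}\label{wronskian}
If \textup{(A)} holds, then
\[
\sum_D\bigl(m_D-(d-1)\bigr)_+\;\gamma\cdot D\le2d(d-1).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{wronskian}]
\emph{Step 1: the Wronskian.}
Let $V$ be the $\Qbar$-span of the forms $\mathrm d\log(\alpha_i/\alpha_j)$. It contains the non-zero forms $\mathrm d\log u$ for $u\in U$, so its dimension $\rho$ satisfies $1\le\rho\le d-1$. Choose a basis $\omega_1,\dots,\omega_\rho$, and let $y=(y_1,\dots,y_\rho)$ be a vector of local primitives. For derivations $\xi_1,\dots,\xi_j$ of $K'$ over $\Qbar$, with $j\ge1$, the vector $\xi_1\cdots\xi_jy$ lies in $K'^\rho$. We call it a derivative of order $j$.

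Let $\Lambda_j$ be the $K'$-span of the derivatives of orders $1,\dots,j$, and let $\Lambda_0=0$. If $\Lambda_{j+1}=\Lambda_j$, then $\Lambda_j$ is stable under all derivations, so its reduced echelon basis has constant entries. Were it a proper subspace, a non-zero constant linear form would vanish on $\Lambda_1$. This contradicts the independence of the $\omega_a$. Thus the chain increases strictly until it fills $K'^\rho$, and $\Lambda_\rho=K'^\rho$.

Put $r_j=\dim\Lambda_j/\Lambda_{j-1}$. Form the $\rho\times\rho$ determinant $W$ that has, for each $j\le\rho$, exactly $r_j$ rows which are derivatives of order $j$. It is a non-zero function of $J=\sum jr_j$ derivations.

This function is $K'$-multilinear. Indeed, multiply one derivation in a row of order $j$ by $\phi\in K'$. The row is multiplied by $\phi$, up to a vector of $\Lambda_{j-1}$. That vector contributes nothing, since the determinant already has $\dim\Lambda_{j-1}$ other rows in $\Lambda_{j-1}$. So $W$ is a non-zero element of $\Omega_Y^{\otimes J}\otimes K'$.

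A change of basis of $V$ multiplies $W$ by a non-zero constant. In particular, the finite Galois group of $K'$ over $\Qbar(Y)$ multiplies $W$ by roots of unity. Some tensor power of $W$ is therefore a rational section of a tensor power of $\Omega_Y$. Let $\ord_DW$ be the least order of a component of $W$ in local coordinates at a general point of $D$. Hypothesis (A), applied to the invertible subsheaf defined by the divisor of that section, gives
\begin{equation}\label{degree}
\sum_D(\ord_DW)\;\gamma\cdot D\le0 .
\end{equation}

\emph{Step 2: the order along a divisor.}
Take local coordinates at a general point of $D$, the first of which, $z$, defines $D$. For some integer $a\ge1$, the roots $\alpha_i$ are Laurent series in $z^{1/a}$ with coefficients holomorphic in the other coordinates. The monodromy $\sigma$ around $D$ permutes them. Let $\delta_D$ be $d'$ minus the number of cycles of $\sigma$. Put $\epsilon_D=1$ if some $\alpha_i$ has non-zero order along $D$, and $\epsilon_D=0$ otherwise.

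Every $\omega\in V$ has a primitive of the form
\[
c(\omega)\log z+\text{(a power series in $z^{1/a}$)},
\]
where $c$ is a linear form on $V$, equal to zero when $\epsilon_D=0$. The partial derivatives of orders $1,\dots,d-1$ of this primitive have $\ord_D\ge-(d-1)$.

Let $V_0$ be the space of $\sigma$-invariant $\omega$ with $c(\omega)=0$. Its elements have holomorphic primitives. As $V$ is a subquotient of the permutation representation on the roots, $V_0$ has codimension at most $\delta_D+\epsilon_D$. Computing $W$ in a basis that extends a basis of $V_0$, we find $\ord_DW\ge-(d-1)(\delta_D+\epsilon_D)$.

Suppose now that $m_D>d-1$, and take $u\in U$ with $\ord_D(u-1)=m_D$. The form $\mathrm d\log u$ has the primitive $\log u$, with $\ord_D\log u=m_D$. Choose a basis of $V$ that contains this form and also contains a basis of $V_0$. The entries of the column of $\log u$ have $\ord_D\ge m_D-(d-1)$. At most $\delta_D+\epsilon_D$ other columns come from outside $V_0$. So in all cases
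\begin{equation}\label{local}
\ord_DW\ge\bigl(m_D-(d-1)\bigr)_+-(d-1)(\delta_D+\epsilon_D).
\end{equation}

\emph{Step 3: the singular divisors.}
The coefficients $f_j$ are sections of $L$ without common zero. Let $f_l$ be the first one that is not identically zero. If neither $f_l$ nor $f_d$ vanishes along $D$, then $\epsilon_D=0$. Hence
\begin{equation}\label{ends}
\sum_D\epsilon_D\;\gamma\cdot D\le2 .
\end{equation}

Next consider $\Theta=f_d^{2d'-2}\prod_{i\ne j}(\alpha_i-\alpha_j)$, a non-zero rational section of $(2d'-2)L$. Put $n_i=(-\ord_D\alpha_i)_+$. Gauss's lemma gives $\ord_Df_d\ge\sum n_i$, so
\[
\ord_D\Theta\ge\sum_{i\ne j}\bigl(\ord_D(\alpha_i-\alpha_j)+n_i+n_j\bigr).
\]
Each term is non-negative. Suppose that $\alpha_i$ and $\alpha_j$ lie in the same cycle, of length $\ell$. Then they, or their inverses, are power series in $z^{1/\ell}$ with the same constant term. The corresponding term is thus at least $1/\ell$, and the cycle contributes at least $\ell-1$. This shows that $\ord_D\Theta\ge\delta_D$ for every $D$, whence
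\begin{equation}\label{disc}
\sum_D\delta_D\;\gamma\cdot D\le2d-2 .
\end{equation}
The lemma follows from \eqref{degree}--\eqref{disc}.
\end{proof}

\begin{lemma}\label{conclusion}
If \textup{(A)} and \textup{(B)} hold, then
\[
\lim\frac{\log\nu(f^{(n)})^{-1}}{h_n}\le(d-1)(2d+b+1).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{conclusion}]
The effective $\Q$-divisor $E_1=\sum(m_D-(d-1))_+D$ is defined over $\Q$, and $E\le E_1+(d-1)E_{\mathrm{red}}$. By Lemma~\ref{divisor},
\[
\log\nu(f^{(n)})^{-1}\le h_{E_1}(P_n)+(d-1)\,m(E_{\mathrm{red}},P_n)+O(1).
\]
Divide by $h_n$ and take the limit. The first term gives at most $2d(d-1)$, by Lemma~\ref{wronskian}. The second gives at most $(d-1)(b+1)$, by (B) and Lemma~\ref{class}.
\end{proof}

\begin{proof}[End of the Proof of Theorem~\ref{th3}]
Here $\theta=2(d^2-1)$. The points $P_n$ lie on $\mathcal C$, so $b=1$. By Proposition~\ref{curves}, the curve $Y$ has genus at most $1$. Thus $\deg\Omega_Y\le0$, and (A) holds because $\gamma$ is a positive multiple of the degree. The same proposition gives (B). The bound of Lemma~\ref{conclusion} is $(d-1)(2d+2)=\theta$, which contradicts \eqref{bad}.
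\end{proof}

\subsection{Proof of Theorem~\ref{th4}}

We keep the notation of Section~\ref{generic}. What has to be shown is hypothesis (A). The truncated counting function is needed to account for the multiple fibres of a fibration, as in Campana's theory of the orbifold base \cite{CAMPANA}.

\begin{lemma}\label{vojtaA}
Vojta's conjecture implies \textup{(A)}.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{vojtaA}]
Suppose that (A) fails. By Proposition~\ref{slopes} we have $\mu_{\max}(\Omega_Y)>0$, that is, $\mu_{\min}(T_Y)<0$. Let $\F$ be the term of the Harder--Narasimhan filtration of $T_Y$ that collects the positive slopes; it may be zero. By uniqueness, it is defined over $\Qbar$.

The quotient $T_Y/\F$ has rank $q\ge1$. None of its slopes is positive, and the last one is negative. Therefore $\mathcal L=\det(T_Y/\F)^\vee$ is an invertible subsheaf of the sheaf $\Omega_Y^q$ of $q$-forms, and
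\begin{equation}\label{positive}
\gamma\cdot\mathcal L>0 .
\end{equation}

Suppose first that $\F\ne0$. The Lie bracket induces an $\mathcal O_Y$-linear map $\F\otimes\F\to T_Y/\F$. It vanishes, since $2\mu_{\min}(\F)>0\ge\mu_{\max}(T_Y/\F)$. By Proposition~\ref{foliation}, $\F$ is generically the relative tangent sheaf of a dominant rational map from $Y$ to a variety $B$ of dimension $q$. By specializing its coefficients, we may take this map over $\Qbar$. If $\F=0$, take the identity of $Y$.

Proposition~\ref{toroidal} turns this map into a toroidal morphism $\pi:(X,\Sigma)\to(B,\Delta)$, where $X$ has a birational morphism to $Y$. Lift the points $P_n$ to $X$, and define $\gamma$ on $X$ by the same limit. It is non-negative on effective divisors and compatible with pull-back from $Y$. Let $R=(\pi^*\Delta)_{\mathrm{red}}$. We claim that
\begin{equation}\label{orbifold}
\gamma\cdot\mathcal L\le\gamma\cdot\pi^*(K_B+\Delta)-\gamma\cdot R .
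\end{equation}

To see this, let $\beta$ be a local generator of $\Omega_B^q(\log\Delta)$. A local generator of $\mathcal L$ pulls back to a regular $q$-form on $X$, which equals $\phi\,\pi^*\beta$ for a non-zero rational function $\phi$. Since $\pi^*\beta$ is a nowhere vanishing section of $\Omega_X^q(\log\Sigma)$, the function $\phi$ is regular.

Let $D$ be a component of $R$. At a general point of $D$, the fibre of the subbundle $\pi^*\Omega_B(\log\Delta)$ contains $\pi^*(\mathrm dz/z)$, where $z$ is a local equation of $\Delta$. This form has non-zero residue along $D$. Hence so does $\pi^*\beta$, which generates the top exterior power of that subbundle. A regular form has residue zero, so $\phi$ vanishes along $D$. We have obtained a non-zero map from the pull-back of $\mathcal L$ to $\mathcal O_X(\pi^*(K_B+\Delta)-R)$, and \eqref{orbifold} follows.

Choose a number field $k$ over which all these objects are defined. The points $\pi(P_n)$ form a generic sequence in $B(k)$. For suitable models and a large enough set $S$, whenever $\pi(P_n)$ meets $\Delta$ at a prime outside $S$, the point $P_n$ meets $R$ at that prime. Hence
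\[
N_S^{(1)}(\Delta,\pi(P_n))\le N_S(R,P_n)+O(1)\le h_R(P_n)+O(1).
\]
Apply Vojta's conjecture to $(B,\Delta)$, with $A$ ample and any $\varepsilon'>0$. After division by $h_n$, it gives in the limit
\[
\gamma\cdot\pi^*(K_B+\Delta)\le\gamma\cdot R+\varepsilon'\,\gamma\cdot\pi^*A .
\]
Letting $\varepsilon'\to0$ and using \eqref{orbifold}, we get $\gamma\cdot\mathcal L\le0$. This contradicts \eqref{positive}.
\end{proof}

\begin{proof}[End of the Proof of Theorem~\ref{th4}]
Here $\theta=(d-1)(3d+1)$. Hypothesis (A) holds by Lemma~\ref{vojtaA}. Hypothesis (B) follows from \eqref{weakvojta} for the pair $(Y,E_{\mathrm{red}})$. Since $b\le d$, the bound of Lemma~\ref{conclusion} is at most $\theta$, which contradicts \eqref{bad}.
\end{proof}

\section{Further comments}

In Theorem~\ref{th1} the height has order $M^2$ because a real polynomial must carry both factors $t-\tau$ and $t-\bar\tau$. Over the Gaussian integers one factor is enough. Let $r=d-1$ be a positive multiple of $4$, and take
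\[
p(y)=(y+1)^r\bigl(M(y-1)-(1+i)(y+1)\bigr),\qquad f(y)=p(-y)-ip(y).
\]
If $p(-y)=-ip(y)$ then $-y$ is a root of $f$, so Lemma~\ref{signs} holds for $f$. The same computation applies with $\varphi=z^r(1-\tau^2z)$ and $w=\pm i\tau^{r-1}$. Now $G_1=2$ and $G_3(0)=r(3r-1)$, while $\tau w$ is purely imaginary and $\tau w^3$ is real. The height has order $M$ and the gap has order $M^{-(3d-5)}$. So for $d=9,13,17,\dots$, the exponent $2d$ does fail over $\mathbb Z[i]$.

\medskip
Over $\mathbb Z$, we have for $d\ge8$
\[
\tfrac32d-10\le e(d)\le(d-1)(3d+1),
\]
the second inequality under Vojta's conjecture. The lines in $\PP^d$ depend on $2d-2$ parameters. This suggests, as a heuristic only, that the exponent $2d$ of \cite{MAL} may be close to the truth.

In Lemma~\ref{wronskian}, the factor $2d$ counts singularities and the factor $d-1$ bounds the order of the Wronskian. A linear bound would require removing the second factor. We do not know how to do this even for the polynomials $f+Mg$ of a single pencil.

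\end{document}
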